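# Absorb and Telescope: A Short Convergence Proof for τ-Leaping in Absorbing Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusion models with an absorbing rate matrix generate a sequence of $d$ tokens by gradually unmasking it. Liang, Huang, Lai, Shroff and Liang showed that the $\tau$-leaping sampler for these models reaches KL accuracy $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps. Their proof combines a change of measure on path space with upper, lower and derivative bounds on the score. We give a short proof that uses only elementary facts about entropy on finite sets. Apart from score estimation, the error of one step is at most the relative step size times the decrease of a bounded potential, so the errors telescope. The resulting bound is stronger than the original. It has explicit constants, saves two logarithmic factors, and needs no bound on the estimated score or on the number of masks in the data. The same one-step inequality gives $\widetilde O(d/\varepsilon)$ steps without early stopping, for every data distribution.

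## 1 Introduction

A discrete diffusion model corrupts data with a Markov chain and generates new samples by approximately reversing that chain [2, 3, 4]. Under the *absorbing* rate matrix, each token is replaced by a mask at a random time. The $\tau$-leaping sampler freezes the estimated reverse rates on each interval of a time grid and applies all resulting jumps at once.

The first convergence guarantee in this setting is due to Liang et al. [1]. Their main result [1, Theorem 2] concerns $N$ steps of $\tau$-leaping on $[S]^d$, with horizon $T$ and early-stopping time $\delta$. It states that

$$
\mathrm{KL}(q_\delta\|p_{T-\delta})\lesssim de^{-T}+\varepsilon_{score}+d\,\big(T+\log(M\delta^{-1})\big)\frac{(T+\log\delta^{-1})^2}{N}. \tag{1}
$$

Here $\varepsilon_{score}$ is the score estimation error, the estimated scores lie in $[M^{-1},M]$, and each data point contains $\widetilde O(1)$ masks.

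Later work improved this guarantee in several directions (see Table 1 and Section 5). The score-based analyses [5, 6] study how the score evolves along the reverse process in continuous time. The information-theoretic analyses [9–13] avoid this, but treat samplers whose unmasking schedule does not depend on the estimate. That excludes $\tau$-leaping, in which the estimated score also decides *when* a token is unmasked. Both lines assume mask-free data.

We show that (1), for the original sampler and with masks allowed in the data, follows from a direct computation at two consecutive grid times.

| Reference | Sampler | Metric | Masks in data | Main tools |
|---|---|---|---|---|
| [1] | $\tau$-leaping | KL | $\widetilde O(1)$ | Girsanov; upper, lower and derivative bounds on the score |
| [5] | Euler-type chain | KL, TV | none | monotonicity of the score along the reverse process |
| [6] | modified $\tau$-leaping | KL | none | Girsanov; martingale properties |
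| [8] | Euler, $\tau$-leaping | TV | none | reference unmasking schedule; sampler comparison |
| [12, 13] | prescribed unmasking schedule | KL | none | integral representation of the factorization error |
| This paper | $\tau$-leaping | KL | any number | chain rule; a telescoping sum |

*Table 1: Convergence proofs for absorbing diffusion. The works [6, 12, 13] also give sharper data-dependent bounds for their samplers, which we do not pursue.*

### 1.1 Our Contributions

1. **An elementary proof of (1):** The proof rests on two short lemmas about a single step. It uses no continuous-time reverse process, Girsanov theorem, martingale or time derivative. Its only outside inputs are textbook properties of entropy and KL divergence on finite sets [19].

2. **A stronger bound under fewer assumptions:** The last term of (1) improves to $(2+\log S)\,d\,(2T+\log\delta^{-1})/N$. The data distribution is arbitrary, and the estimated score need not be bounded.

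3. **No early stopping:** With constant step sizes, the same one-step inequality gives $\widetilde O(d/\varepsilon)$ steps for $\delta=0$, without the condition on the data imposed in [1, Theorem 4].

## 2 Preliminaries of Discrete Diffusion Models

We work in the setting of [1]. The state space is $[S]^d$ with $S\ge2$, and $\mathsf m\in[S]$ is the mask. The data point $Z$ has an arbitrary law $q_0$ on $[S]^d$. We write $x^{i\to a}$ for $x$ with its $i$-th token replaced by $a$.

In the **forward process**, each token other than $\mathsf m$ jumps to $\mathsf m$ independently at rate one. Concretely, let $E_1,\dots,E_d$ be independent $\mathrm{Exp}(1)$ variables, independent of $Z$, and set

$$
X_u^i=\begin{cases}Z^i,&E_i>u,\\ \mathsf m,&E_i\le u.\end{cases}
$$

This is the Markov chain with token rate matrix $\mathbf 1_Se_{\mathsf m}^\top-I_S$. We denote the law of $X_u$ by $q_u$.

The **score** is $s_u(y,x)=q_u(y)/q_u(x)$, defined when $q_u(x)>0$. For the absorbing rate matrix, the score entropy [4] of an estimate $\hat s_u\ge0$ is

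$$
\mathcal L_{SE}(\hat s_u)=\mathbb E_{x\sim q_u}\sum_{i:\,x^i=\mathsf m}\ \sum_{a\ne\mathsf m}D\big(s_u(x^{i\to a},x),\,\hat s_u(x^{i\to a},x)\big),
$$

where $D(s,\hat s)=\hat s-s+s\log(s/\hat s)\ge0$.

The **$\tau$-leaping sampler** [3] uses a grid $0=t_0<\dots<t_N=T-\delta$, and $p_{t_k}$ denotes its law after $k$ steps. We put

$$
u_k=T-t_k,\qquad h_k=t_{k+1}-t_k .
$$

Consider a step of size $h$ from state $x$ at forward time $u$. For each masked position $i$ and each $a\neq\mathsf m$, the sampler draws an independent Poisson variable $P_{ia}$ with mean $h\hat s_u(x^{i\to a},x)$. It then replaces $x^i$ by $x^i+\sum_a(a-x^i)P_{ia}$, clipped to $[S]$. Unmasked tokens do not move.

Keeping only the outcomes in which each position jumps at most once, we see that the transition kernel $K$ of this step satisfies

$$
K(y|x)\ge\prod_{i=1}^d r^i(y^i|x). \tag{2}
$$

Here $r^i(\cdot|x)=\boldsymbol\delta_{x^i}$ if $x^i\ne\mathsf m$. If $x^i=\mathsf m$, then with $\hat s_a=\hat s_u(x^{i\to a},x)$ and $\Lambda=\sum_{a\ne\mathsf m}\hat s_a$,

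$$
r^i(\mathsf m|x)=e^{-h\Lambda},\qquad r^i(a|x)=h\hat s_a\,e^{-h\Lambda}\quad(a\ne\mathsf m). \tag{3}
$$

Inequality (2) is the only property of the sampler that we use. Our results therefore hold for any rule for clipping or rejecting multiple jumps. Since $1-e^{-z}\ge ze^{-z}$, they also hold for the truncated $\tau$-leaping of [14].

## 3 Main Results

### 3.1 The Forward Process and Initialization

We begin with two facts about a pair of times. Part (a) is the usual bridge of masked diffusion [2, 15, 16]. Part (b) is the absorbing case of the discrete Tweedie formula [4, 17]. Appendix B proves both for data that may contain masks.

**Proposition 1.** *Let $0<h\le u$, $X=X_u$ and $Y=X_{u-h}$. Put*

$$
g=e^h-1,\qquad \beta=\frac{e^h-1}{e^u-1}.
$$

*Then $h\le g\le he^h$ and $\beta\le h/u$, and the following hold.*

*(a) Given $(Z,X)$, the tokens of $Y$ are independent, and $Y^i\sim\beta\boldsymbol\delta_{Z^i}+(1-\beta)\boldsymbol\delta_{X^i}$.*

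*(b) If $q_u(x)>0$, $x^i=\mathsf m$ and $a\ne\mathsf m$, then $\mathbb P(Y^i=a\mid X=x)=g\,s_u(x^{i\to a},x)$.*

As in [1], the sampler starts from

$$
p_0=p_{init}=\Big[(1-e^{-T})\boldsymbol\delta_{\mathsf m}+\frac{e^{-T}}{S-1}\sum_{a\ne\mathsf m}\boldsymbol\delta_a\Big]^{\otimes d}.
$$

The next result is [1, Theorem 1] with an explicit constant. Its proof in Appendix C condenses the convexity argument given there, which was adapted from [18].

**Theorem 1.** *For $T\ge1$, we have $\mathrm{KL}(q_T\|p_{init})\le(2+\log S)\,de^{-T}$.*

### 3.2 Convergence Guarantees with Early-Stopping

Our only assumption is [1, Assumption 1].

**Assumption 1 (Score Estimation Error).** $\sum_{k=0}^{N-1}h_k\,\mathcal L_{SE}(\hat s_{u_k})\le\varepsilon_{score}<\infty$.

**Theorem 2.** *Let $T\ge1$ and $c,\delta\in(0,1)$. Suppose that Assumption 1 holds and that $h_k\le c\min\{1,u_k\}$ for all $k$. Then, for every $q_0$, the $\tau$-leaping sampler started from $p_{init}$ satisfies*

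$$
\mathrm{KL}(q_\delta\|p_{T-\delta})\le e^c\varepsilon_{score}+(2+\log S)\,d\,(e^{-T}+c), \tag{4}
$$

*and $\mathrm{TV}(q_0,q_\delta)\le d\delta$. If $h_k=c\min\{1,u_k\}$ for every step except possibly the last, then $Nc\le2T+\log\delta^{-1}$, and hence*

$$
\mathrm{KL}(q_\delta\|p_{T-\delta})\le e^c\varepsilon_{score}+(2+\log S)\,d\left(e^{-T}+\frac{2T+\log\delta^{-1}}{N}\right). \tag{5}
$$

The proof is in Appendix D. For $\varepsilon\in(0,1]$, the choice $c=e^{-T}=\varepsilon/(2d(2+\log S))$ gives an error of at most $2\varepsilon_{score}+\varepsilon$ with $N=\widetilde O(d/\varepsilon)$ steps.

**Comparison with the original statement:** The sampler, initialization, grid and loss in (5) are those of [1, Theorem 2]. Since $M\ge1$, both $T+\log(M\delta^{-1})$ and $T+\log\delta^{-1}$ are at least one, so (5) implies (1). The constant hidden in (1) depends on $S$. This dependence is recorded as linear in [6, 8], whereas it is logarithmic in (5).

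A lower bound on $T$ is implicit in [1], where $T=\log(d/\varepsilon)$. It is also necessary: for $d=1$ and $q_0=\boldsymbol\delta_{\mathsf m}$, the left side of (1) is at least $-\log(1-e^{-T})$.

### 3.3 Convergence Guarantees without Early-Stopping

The one-step inequality behind Theorem 2 remains valid for a step that ends at forward time zero. This gives the following result, proved in Appendix E.

**Theorem 3.** *Let $T\ge1$, $\delta=0$ and $h_k=c=T/N\le1$. Under Assumption 1, for every $q_0$, the $\tau$-leaping sampler started from $p_{init}$ satisfies*

$$
\mathrm{KL}(q_0\|p_T)\le e^c\varepsilon_{score}+(2+\log S)\,d\,(e^{-T}+c)+cd\Big(3+\log\frac Sc\Big)(1+\log N).
$$

Again $\widetilde O(d/\varepsilon)$ steps suffice. By comparison, [1, Theorem 4] gives $\widetilde O(d\gamma^{-1}/\varepsilon)$ steps when, at every position and in every context, the mask is at least $\gamma$ times as likely as any other token. Theorem 3 removes this condition and the factor $\gamma^{-1}$. In exchange, its bound has factors logarithmic in $N$ that are absent from [1, Theorem 4].

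## 4 Overview of Key Proof Techniques

By the chain rule, it suffices to compare one exact reverse step from $X=X_u$ to $Y=X_{u-h}$ with one step of the sampler. The sampler makes two errors. It updates the tokens independently, and it gives each token a slightly wrong marginal.

**Dependence between Tokens (Lemma 1):** In the exact step, position $i$ copies $Z^i$ with probability $\beta$ and otherwise stays unchanged. The information that $Y^i$ shares with the other tokens is therefore at most $\beta$ times the information that the whole step reveals about $Z^i$. Over the entire run, at most $\log S$ can be revealed about $Z^i$.

**Error of a Single Token (Lemma 2):** By Proposition 1(b), the exact probability of unmasking to $a$ during the *whole step* is $g$ times the score at the *start* of the step. That is exactly where Assumption 1 controls the estimate. We never compare scores at two different times, which is the purpose of the score bounds and the two extra assumptions in [1]. Beyond the score entropy, the error is at most $h+\beta$ times the probability that the token changes, and each token changes at most once.

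**Telescoping:** Both errors are paid for by the potential

$$
\Phi(u)=\sum_{i=1}^d\Big[H(Z^i\mid X_u)+2\,\mathbb P(X_u^i\ne Z^i)\Big],\qquad 0\le\Phi(u)\le(2+\log S)\,d. \tag{6}
$$

On the grid of Theorem 2 we have $h,\beta\le c$. Apart from estimation error, step $k$ then costs at most $c\,[\Phi(u_k)-\Phi(u_{k+1})]$, and summing over $k$ gives (4).

## 5 Related Works

**Score-based analyses of absorbing diffusion**

After [1], Conforti, Durmus, Pham and Raoul [5] used monotonicity of the score to dispense with a bounded estimate. Dmitriev, Huang and Wei [6] combined Girsanov's theorem with martingale properties, also without a bounded estimate. For a modified $\tau$-leaping sampler they obtained $\widetilde O(\mathcal D/\varepsilon)$ steps, where $\mathcal D\le d\log S$ depends on the data. In [7] they separated discretization from estimation through a Bayes-optimal auxiliary sampler, which plays the same role as the exact marginals in our proof. Liang, Tan, Shroff and Liang [8] gave sharp total variation rates for the Euler method and extended the upper bound to $\tau$-leaping.

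Thus logarithmic dependence on $S$, the removal of $M$ and the removal of early stopping all have precedents for related samplers on mask-free data. Our main contribution is the proof.

**Information-theoretic analyses of unmasking**

Li and Cai [9] bounded the error of parallel unmasking by mutual information between tokens. Lavenant and Zanella [10] and Chen, Cong and Li [11] expressed it through an information profile. We borrow from this literature the split of the error into a factorization term and single-token terms.

The closest results to Lemma 1 are those of Secchi and Zanella [12] and Wainwright [13]. Proposition 2 of [12] bounds the factorization error by the largest increment of the unmasking schedule times $\sum_iI(Z^i;Z^{-i})$. It is deduced from an exact integral formula involving Bernstein polynomials. The unmasking gain in [13] is a close relative of the entropy part of (6), and the errors there are controlled by weighted integrals of its derivative.

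Lemma 1 replaces these representations by the textbook computation for an erasure channel [19]. Lemma 2 then connects it to Poisson updates and the score entropy. For Gaussian diffusions, information-theoretic proofs in a similar spirit were given by Reeves and Pfister [20].

## 6 Conclusion

We have proved a stronger form of the main theorem of [1] from a one-step inequality and a telescoping sum. The argument applies to every data distribution, needs only the score entropy assumption, and extends to sampling without early stopping. We have not revisited the uniformization results of [1], which involve no discretization error. It would be interesting to find an equally simple potential for other forward processes.

## Appendix A: List of Notations

We write $\boldsymbol\delta_a$ for the point mass at $a$, $x^{<i}$ for $(x^1,\dots,x^{i-1})$, and $x^{-i}$ for $x$ with its $i$-th token deleted. The symbols $H$ and $I$ denote Shannon entropy and mutual information. Logarithms are natural, and $0\log(0/b)=0$ for all $b\ge0$. The notation $\widetilde O$ hides logarithmic factors in $d$, $S$, $\varepsilon^{-1}$ and, when $\delta>0$, $\delta^{-1}$.

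## Appendix B: Proof of Proposition 1

The bounds on $g$ follow from $g=\int_0^he^v\,dv$. The bound $\beta\le h/u$ holds because $v\mapsto e^v-1$ is convex and vanishes at zero.

(a) Given $Z$, the pairs $(X^i,Y^i)$ are independent. Hence the $Y^i$ are independent given $(Z,X)$. If $X^i=Z^i$, then $Y^i$ equals this common value, as claimed. Otherwise $Z^i\ne\mathsf m=X^i$, and the conditioning tells us about $E_i$ only that $E_i\le u$. In that case $Y^i=Z^i$ with probability

$$
\mathbb P(E_i>u-h\mid E_i\le u)=\frac{e^{-(u-h)}-e^{-u}}{1-e^{-u}}=\beta,
$$

and $Y^i=X^i$ with the remaining probability.

(b) The event $\{Z^i=a,\ X^{-i}=x^{-i}\}$ is independent of $E_i$. If $w$ is its probability, then

$$
\mathbb P(Y^i=a,\ X=x)=w\,\mathbb P(u-h<E_i\le u)=g\,w\,\mathbb P(E_i>u)=g\,q_u(x^{i\to a}).
$$

Dividing by $q_u(x)$ proves the claim. ∎

## Appendix C: Proof of Theorem 1

By convexity, $\mathrm{KL}(q_T\|p_{init})\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_T|Z)\,\|\,p_{init})$. Both measures on the right are products, so the divergence is a sum over positions. Position $i$ contributes $e^{-T}\log(S-1)$ if $Z^i\ne\mathsf m$. It contributes $-\log(1-e^{-T})\le2e^{-T}$ if $Z^i=\mathsf m$. ∎

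## Appendix D: Proof of Theorem 2

Consider one step, in the notation of Proposition 1. Write $q(y|x)=\mathbb P(Y=y\mid X=x)$, and let $q^i(\cdot|x)$ be its $i$-th marginal. By (2) and the chain rule, the error of the step satisfies

$$
\mathcal E(u,h):=\mathbb E\log\frac{q(Y|X)}{K(Y|X)}\le\sum_{i=1}^d I(Y^i;Y^{<i}\mid X)+\sum_{i=1}^d\mathbb E\log\frac{q^i(Y^i|X)}{r^i(Y^i|X)}. \tag{7}
$$

Indeed, the first sum equals $\mathbb E\log\big[q(Y|X)/\prod_iq^i(Y^i|X)\big]$. The two sums are bounded by the following lemmas, proved in Appendix F.

**Lemma 1 (Dependence between Tokens).** *For every $i$,*

$$
I(Y^i;Y^{<i}\mid X)\le\beta\,\big[H(Z^i\mid X)-H(Z^i\mid Y)\big].
$$

**Lemma 2 (Error of a Single Token).**

$$
\sum_{i=1}^d\mathbb E\log\frac{q^i(Y^i|X)}{r^i(Y^i|X)}\le g\,\mathcal L_{SE}(\hat s_u)+(h+\beta)\sum_{i=1}^d\mathbb P(Y^i\ne X^i).
$$

A token changes at most once in the forward process, so

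$$
\mathbb P(Y^i\ne X^i)=\mathbb P(X^i\ne Z^i)-\mathbb P(Y^i\ne Z^i).
$$

This difference and the entropy difference in Lemma 1 are nonnegative. Also $g\le he^h$, and both $h$ and $\beta$ are at most $h/\min\{1,u\}$. With $\Phi$ as in (6), inequality (7) therefore gives

$$
\mathcal E(u,h)\le he^h\,\mathcal L_{SE}(\hat s_u)+\frac{h}{\min\{1,u\}}\big[\Phi(u)-\Phi(u-h)\big],\qquad 0<h\le u, \tag{8}
$$

where the bracket is nonnegative.

We now sum over the steps. The sequence $X_{u_0},\dots,X_{u_N}$ is a Markov chain read backwards, so it is Markov. Comparing it with the trajectory of the sampler, data processing and the chain rule give

$$
\mathrm{KL}(q_\delta\|p_{T-\delta})\le\mathrm{KL}(q_T\|p_{init})+\sum_{k=0}^{N-1}\mathcal E(u_k,h_k). \tag{9}
$$

By (8) and Assumption 1, the sum is at most $e^c\varepsilon_{score}+c\,[\Phi(T)-\Phi(\delta)]$. Theorem 1 and (6) now yield (4). Moreover,

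$$
\mathrm{TV}(q_0,q_\delta)\le\mathbb P(\min_iE_i\le\delta)\le d\delta.
$$

It remains to count the steps. A step of size $h=c\min\{1,u\}$ decreases $u+\log u$ by at least $h+h/u\ge c$. Hence $(N-1)c\le T+\log T+\log\delta^{-1}$. Since $c+\log T\le T$, we obtain $Nc\le2T+\log\delta^{-1}$, and (5) follows. ∎

## Appendix E: Proof of Theorem 3

Inequalities (8) and (9) also hold when $\delta=0$. For the step from $u=jc$ to $(j-1)c$, the coefficient of the bracket in (8) is at most $c+1/j$. Without the terms $1/j$ we would obtain the right side of (4), as before. Since $\Phi(0)=0$, summation by parts shows that these terms add

$$
R=\sum_{j=1}^N\frac{\Phi(jc)-\Phi((j-1)c)}{j}=\frac{\Phi(Nc)}{N}+\sum_{j=1}^{N-1}\frac{\Phi(jc)}{j(j+1)}.
$$

Fix $u\ge c$ and a position $i$. Let $J=\mathbf 1\{E_i\le u\}$ and $p=\mathbb P(J=1)\le u$. Since $Z^i=X_u^i$ when $J=0$, we have $H(Z^i\mid X_u)\le H(J)+p\log S$. Applying $\log z\le z-1$ twice gives

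$$
H(J)=p\log\frac1c+p\log\frac cp+(1-p)\log\frac1{1-p}\le p\log\frac1c+(c-p)+p\le u\Big(1+\log\frac1c\Big).
$$

Together with $\mathbb P(X_u^i\ne Z^i)\le u$, this shows that $\Phi(u)\le du\,(3+\log(S/c))$. Therefore

$$
R\le cd\Big(3+\log\frac Sc\Big)\sum_{j=1}^N\frac1j\le cd\Big(3+\log\frac Sc\Big)(1+\log N).\qquad∎
$$

## Appendix F: Proofs of Supporting Lemmas

### F.1 Proof of Lemma 1

The claim depends only on the law of $(Z,X,Y)$. By Proposition 1(a), we may therefore generate $Y$ from independent $\mathrm{Bernoulli}(\beta)$ coins $B^1,\dots,B^d$, independent of $(Z,X)$. We set $Y^i=Z^i$ if $B^i=1$, and $Y^i=X^i$ if $B^i=0$. Then $B^i$ is independent of $(Z,X,Y^{<i})$, so

$$
\begin{aligned}
I(Y^i;Y^{<i}\mid X)&\le I(Y^i,B^i;Y^{<i}\mid X)=I(Y^i;Y^{<i}\mid X,B^i)\\
&=\beta\,I(Z^i;Y^{<i}\mid X)\le\beta\,I(Z^i;Y\mid X).
\end{aligned}
$$

Since $Z\to Y\to X$ is a Markov chain, $I(Z^i;Y\mid X)=H(Z^i\mid X)-H(Z^i\mid Y)$. ∎

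### F.2 Proof of Lemma 2

Condition on $X=x$. If $x^i\ne\mathsf m$, then $q^i(\cdot|x)=r^i(\cdot|x)=\boldsymbol\delta_{x^i}$, and position $i$ contributes zero.

Suppose that $x^i=\mathsf m$. Let $\hat s_a$ and $\Lambda$ be as in (3), and put

$$
s_a=s_u(x^{i\to a},x),\qquad \rho=\mathbb P(Y^i\ne X^i\mid X=x).
$$

Proposition 1(b) gives $q^i(a|x)=gs_a$ for $a\neq\mathsf m$, so $\rho=g\sum_{a\ne\mathsf m}s_a$. Proposition 1(a) gives $\rho\le\beta$. By (3),

$$
\begin{aligned}
\sum_{b\in[S]}q^i(b|x)\log\frac{q^i(b|x)}{r^i(b|x)}
&=h\Lambda+g\sum_{a\ne\mathsf m}s_a\log\frac{s_a}{\hat s_a}+\rho\log\frac gh+(1-\rho)\log(1-\rho)\\
&\le g\Lambda+g\sum_{a\ne\mathsf m}s_a\log\frac{s_a}{\hat s_a}+\rho h-\rho+\rho^2\\
&=g\sum_{a\ne\mathsf m}D(s_a,\hat s_a)+(h+\rho)\rho .
\end{aligned}
$$

The inequality uses $h\le g\le he^h$ and $(1-\rho)\log(1-\rho)\le-\rho(1-\rho)$. Bounding $h+\rho$ by $h+\beta$, summing over $i$ and averaging over $x\sim q_u$ proves the lemma. ∎
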